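\documentclass[oneside,10pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{conj}{Conjecture}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{defn}{Definition}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Examples with Vanishing Gap for the Quantum Kippenhahn Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Quantum Kippenhahn Theorem says that if hermitian matrices $H$ and $K$ generate $M_d(\C)$, then $X\otimes H+Y\otimes K$ has a simple non-zero eigenvalue for some hermitian $X$ and $Y$. Earlier work has asked how small $X$ and $Y$ can be. We ask how far the eigenvalue can be separated from the others. For infinitely many $d$ we construct counterexamples to Kippenhahn's Conjecture which have norm at most $1$ and keep a fixed distance from all reducible hermitian pairs, and yet for all $X$ and $Y$, of every size, the eigenvalues pair up with relative error $O(1/\log d)$. The theorem therefore has no dimension-free quantitative form. The bound on the separation persists when $X$ and $Y$ are bounded self-adjoint operators. In that setting we show it to be optimal among uniformly irreducible pairs of contractions with $K$ uniformly positive definite. For matrices we prove a weaker guarantee: size $d$ gives inverse polynomial separation for all uniformly irreducible pairs of contractions.
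\end{abstract}

\noindent\emph{Keywords:} Free analysis; linear pencil; double eigenvalues; Kippenhahn conjecture; quantum expander.

\section{Introduction}\label{intro}

The feasible region of a semidefinite programme is cut out by a linear matrix inequality such as $I+xH+yK\succcurlyeq0$, with $H$ and $K$ hermitian. At a boundary point where this matrix has a one-dimensional kernel, the determinant has non-zero gradient and describes the boundary faithfully. It is therefore useful to know when such points exist, and whether they can be told apart from points with a larger kernel. We study the second question when $x$ and $y$ are replaced by non-commuting variables.

\begin{defn}[Quantisation and gap]
Let $H$ and $K$ be hermitian matrices of order $d$. A \emph{quantisation} of size $n$ is a pair of hermitian $n\times n$ matrices $X,Y$. An \emph{operator quantisation} is a pair of bounded self-adjoint operators on a Hilbert space of any dimension. In both cases put
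$$L(X,Y)=X\otimes H+Y\otimes K.$$
The quantisation \emph{has gap} $\gamma>0$ if $I+L(X,Y)$ has a one-dimensional kernel and no non-zero spectrum in $(-\gamma,\gamma)$.
\end{defn}

After rescaling $X$ and $Y$, this just asks for a simple eigenvalue $\lambda\neq0$ of $L(X,Y)$ at distance at least $\gamma|\lambda|$ from the rest of the spectrum. No bound is placed on the norms of $X$ and $Y$. There is one obvious reason why all gaps might be small.

\begin{example}[Perturbed double pair]\label{ex_double}
Let $P=\diag(1,1,0,0)$, and let $S$ be hermitian with $\|S-I\|\leq\varepsilon\leq 1/2$. For generic $S$, the matrices $H=SPS$ and $K=S^2$ generate $M_4(\C)$. However, $L(X,Y)$ is congruent through $I\otimes S$ to a matrix whose eigenvalues have even multiplicity. By Ostrowski's theorem \cite{hj}, every gap is $O(\varepsilon)$.
\end{example}

This pair is very nearly reducible. We exclude such pairs by the standard quantitative form of Schur's lemma. Throughout, $\|\cdot\|$ is the operator norm, $\|\cdot\|_2$ is the Hilbert--Schmidt norm, and a bar denotes entrywise conjugation.

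\begin{defn}[Irreducibility constant]
For $d\geq2$, let $\kappa(H,K)$ be the largest $\kappa\geq0$ such that
$$\|[H,T]\|_2^2+\|[K,T]\|_2^2\geq\kappa^2\|T\|_2^2\qquad\text{whenever }\Tr T=0.$$
A family of pairs of hermitian contractions is \emph{uniformly irreducible} if $\kappa$ is bounded away from zero on it.
\end{defn}

The pair generates $M_d(\C)$ exactly when $\kappa(H,K)>0$. In that case, since $\|[A,T]\|_2\leq2\|A\|\|T\|_2$, it still does so after $H$ and $K$ undergo hermitian perturbations of norm at most $\kappa(H,K)/3$.

The subject begins with the following conjecture, which we give in the form considered in \cite{law}.

\begin{conj}[Kippenhahn \cite{kip}]
If $\det(I+xH+yK)$ is a $k$th power of a polynomial for some $k\geq2$, then $H$ and $K$ do not generate $M_d(\C)$.
\end{conj}

Shapiro \cite{shapiro} confirmed it in small orders, and Laffey \cite{laffey} refuted it in order $8$. Lawrence \cite{burnside,law} constructed families of counterexamples. Recent work of Stessin \cite{stessin} and of Stessin and Yang \cite{sy} examines when the conclusion does hold. Klep and Vol\v ci\v c showed that quantisation always repairs the conjecture.

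\begin{theorem}[Quantum Kippenhahn Theorem {\cite[Corollary 5.7]{kv}}]
If hermitian $H$ and $K$ generate $M_d(\C)$, then some quantisation has a positive gap.
\end{theorem}

Helton, Klep and Vol\v ci\v c \cite{hkv} proved that, in all large sizes, one-dimensional kernels occur on the boundary of the free spectrahedron. Lawrence \cite{law} split double eigenvalues of several counterexamples with explicit $2\times2$ matrices. He suggested that size $d$ should always suffice, and asked for generating pairs whose determinant remains a square at size $2$. Derksen, Klep, Makam and Vol\v ci\v c \cite[Corollary 4.6]{dkmv} then proved that size $3d$ suffices. These results concern the existence of a gap and give no general estimate of its width.

\subsection{Main results}

One might expect Example \ref{ex_double} to be the only obstacle, so that uniformly irreducible pairs would have quantisations with a gap independent of $d$. Our main result is that this fails, however large $X$ and $Y$ are allowed to be.

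\begin{theorem}[Counterexamples with Vanishing Gap]\label{thm_main}
There is an absolute constant $\kappa_0>0$ with the following property. For every sufficiently large integer $m$ there are hermitian matrices $H,K$ of order $d=16(m+1)(2^{2m+1}-1)$, with $\|H\|\leq1$ and $\frac19I\preccurlyeq K\preccurlyeq I$, such that:
\begin{enumerate}
\item $\det(I+xH+yK)$ is the square of a polynomial, and all eigenvalues of $L(X,Y)$ have even multiplicity for every quantisation of size at most $2$;
\item $\kappa(H,K)\geq\kappa_0$;
\item for every quantisation, of any size $n$, the eigenvalues $\lambda_1\geq\dots\geq\lambda_{nd}$ of $L(X,Y)$ satisfy
$$\lambda_{2j-1}-\lambda_{2j}\leq\frac6m\,|\lambda_{2j-1}+\lambda_{2j}|\qquad(1\leq j\leq nd/2);$$
\item no operator quantisation has a gap greater than $6/m$.
\end{enumerate}
Here $6/m\leq24/\log_2d$.
\end{theorem}

Part 1 supplies pairs of the kind Lawrence asked for, but it comes from the classical Kramers degeneracy. The new statements are parts 3 and 4 in the presence of part 2. The double eigenvalues must separate at some size, but they never separate by more than $O(1/\log d)$ in relative terms.

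\subsection{Guaranteed gaps}

The matrix $K$ in Theorem \ref{thm_main} is definite, as it is in the family of \cite{law}. Within this class, the order $1/\log d$ in part 4 cannot be improved.

\begin{theorem}[Logarithmic Gap for Operators]\label{thm_log}
For all $\kappa,\delta\in(0,1]$ there is $c>0$ such that every hermitian pair of order $d\geq2$ with $\|H\|\leq1$, $\delta I\preccurlyeq K\preccurlyeq I$ and $\kappa(H,K)\geq\kappa$ has an operator quantisation with gap $c/\log d$.
\end{theorem}

The operators in this theorem act on an infinite-dimensional space. We do not know whether matrices can do as well. For matrices, and without definiteness, we prove the following bound at the size proposed by Lawrence.

\begin{theorem}[Polynomial Gap at Size $d$]\label{thm_poly}
For every $\kappa\in(0,1]$ there is $a>0$ such that every pair of hermitian contractions of order $d\geq2$ with $\kappa(H,K)\geq\kappa$ has a quantisation of size $d$ with gap $d^{-a}$. One may take $(X,Y)$ to be a negative multiple of $(\overline H,\overline K)$.
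\end{theorem}

Theorem \ref{thm_main} is proved in Sections \ref{sec_counter} and \ref{sec_quantise}, Theorem \ref{thm_log} in Section \ref{sec_definite}, and Theorem \ref{thm_poly} in Section \ref{sec_general}. In Section \ref{sec_final} we show that the dependence on $d$ disappears if the identity term of the pencil is quantised as well.

\section{A uniformly irreducible counterexample to Kippenhahn's Conjecture}\label{sec_counter}

We first record the source of the double eigenvalues. In even order let $\omega=I\otimes\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$, and call $A$ \emph{quaternionic} if $A\omega=\omega\overline A$. Such matrices form a real algebra closed under adjoints.

\begin{lemma}[Kramers degeneracy]\label{lemma_kramers}
Every pair of quaternionic hermitian matrices satisfies part 1 of Theorem \ref{thm_main}.
\end{lemma}

\begin{proof}
If $A$ is hermitian and quaternionic, then $A\omega$ is skew-symmetric, so $\det A$ is the square of the Pfaffian of $A\omega$. This applies to $I+xH+yK$, and to $tI-L(X,Y)$ whenever $t$, $X$ and $Y$ are real. Two hermitian $2\times2$ matrices can be made real by one unitary similarity: diagonalise $X$, and then adjust the off-diagonal entry of $Y$ by a diagonal unitary.
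\end{proof}

We also need two elementary estimates. By the spectral theorem, a self-adjoint operator $\Lambda$ has no non-zero spectrum in $(-\gamma,\gamma)$ if and only if
\begin{equation}\label{eqn_gap}
\|\Lambda\xi\|\geq\gamma\dist(\xi,\ker\Lambda)\qquad\text{for all }\xi.
\end{equation}

\begin{lemma}\label{lemma_basic}
\begin{enumerate}
\item[(a)] If $A$ is a normal matrix and $f$ is $\beta$-Lipschitz on its spectrum, then $\|[f(A),T]\|_2\leq\beta\|[A,T]\|_2$.
\item[(b)] If $\Lambda$ satisfies \eqref{eqn_gap} and $S\succcurlyeq sI$ is bounded, with $s>0$, then $S\Lambda S$ satisfies \eqref{eqn_gap} with $s^2\gamma$ in place of $\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), compare entries in an orthonormal eigenbasis of $A$. For (b),
$$\|S\Lambda S\xi\|\geq s\gamma\dist(S\xi,\ker\Lambda)\geq s^2\gamma\dist(\xi,S^{-1}\ker\Lambda).\qedhere$$
\end{proof}

The one substantial result that we import is the existence of quantum expanders. Hastings \cite{hastings} proved that for independent Haar unitaries $G_1,G_2$ of order $N$, the Hilbert--Schmidt operator norm of $T\mapsto\frac14\sum_{r}(G_rTG_r^*+G_r^*TG_r)$ on traceless matrices tends to $\sqrt3/2$ in probability. As $\sqrt3/2<7/8$, for every large $N$ there are unitaries with
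\begin{equation}\label{eqn_expander}
\|[G_1,T]\|_2^2+\|[G_2,T]\|_2^2\geq\tfrac12\|T\|_2^2\qquad\text{whenever }\Tr T=0.
\end{equation}
The same inequality then holds for $\overline{G_1},\overline{G_2}$.

\subsection{Construction of the family}

We take two identical copies of a forest of binary trees, and couple all the leaves by an expander. The leaves make up about half of the vertices, and this will give uniform irreducibility. The part of each tree near its root carries a constant weight, and these weights run through a fine grid.

Let $m\geq4$. Let $\mathcal F$ have orthonormal basis $e_w$, indexed by the words $w$ in the letters $1,2$ of length $|w|\leq2m$, including the empty word. Put
$$\mathcal T=\mathcal F\otimes\C^{m+1}\otimes\C^2.$$
We call $|w|$ the \emph{level}, and level $2m$ the \emph{top level}. For $r=1,2$ let $B_r$ act on the first factor by $e_w\mapsto e_{rw}$ below the top level, and as zero on the top level.

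The last factor splits the top level as $\C^N\oplus\C^N$, where $N=4^m(m+1)$. Take $m$ so large that \eqref{eqn_expander} is available. On the top level define
$$B_3=\begin{pmatrix}G_1&0\\0&\overline{G_1}\end{pmatrix},\quad
B_4=\begin{pmatrix}G_2&0\\0&\overline{G_2}\end{pmatrix},\quad
B_5=\begin{pmatrix}iI&0\\0&-iI\end{pmatrix},\quad
B_6=\begin{pmatrix}0&-I\\I&0\end{pmatrix},$$
and extend these by zero to $\mathcal T$. Index the basis of $\C^{m+1}$ by $p=0,\dots,m$, and put $t_p=2+6p/m$. The weight matrix $F$ multiplies $e_w\otimes e_p\otimes z$ by $t_p$ if $|w|\leq m$, and by $5$ if $|w|>m$.

To assemble these into two matrices, let $E_{ab}$ be the matrix units of order $8$. For any contractions $A_1,\dots,A_6$ on a Hilbert space, put
$$W(A_1,\dots,A_6)=\frac16\sum_{a=1}^7(E_{8a}+E_{a8})\otimes I+\frac16\sum_{a=1}^6(E_{7a}\otimes A_a+E_{a7}\otimes A_a^*).$$
This is self-adjoint, with norm at most $(\sqrt7+\sqrt6)/6<1$. For $0\leq s\leq1$ define, on $\C^8\otimes\mathcal T$,
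$$M_s=I_8\otimes F+W(B_1,B_2,sB_3,sB_4,sB_5,sB_6).$$
Then $I\preccurlyeq M_s\preccurlyeq9I$. The matrix $M_0$ acts trivially on the last factor $\C^2$. With $M=M_1$ and $C=\frac18\diag(1,\dots,8)$, our pair is
\begin{equation}\label{eqn_pair}
H=M^{-1/2}(C\otimes I)M^{-1/2},\qquad K=M^{-1}.
\end{equation}
The order and norm bounds are those of Theorem \ref{thm_main}, and $\log_2d\leq2m+5+\log_2(m+1)\leq4m$. The matrices $F,B_1,\dots,B_6$ are quaternionic, and hence so is $M$. Since $M^{-1/2}$ is a real polynomial in $M$, both $H$ and $K$ are quaternionic. Lemma \ref{lemma_kramers} gives part 1 of the theorem.

\subsection{The irreducibility constant}

\begin{proof}[Proof of Theorem \ref{thm_main}, part 2]
Let $T$ be traceless and put $\beta=\|[H,T]\|_2+\|[K,T]\|_2$. Write $A\approx A'$ when $\|A-A'\|_2$ is at most an absolute constant times $\beta$. It suffices to show that $T\approx tI$ for some scalar $t$, because $\|T\|_2\leq\|T-tI\|_2$.

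We have $M=K^{-1}$ and $C\otimes I=K^{-1/2}HK^{-1/2}$, and the spectrum of $K$ lies in $[\frac19,1]$. Lemma \ref{lemma_basic}(a) and the Leibniz rule give $[M,T]\approx0$ and $[C\otimes I,T]\approx0$. The second relation shows that $T\approx\diag(T_1,\dots,T_8)$, where the $T_a$ are the diagonal blocks of $T$.

Now consider the commutator of $M$ with this block diagonal matrix. Its $(8,a)$ blocks give $T_a\approx T_8$ for every $a$. Writing $R=T_8$, its $(7,a)$ and $(a,7)$ blocks then give
$$[B_a,R]\approx0,\qquad[B_a^*,R]\approx0\qquad(1\leq a\leq6).$$

The projection onto the top level is $\Pi=B_3^*B_3$, so $[\Pi,R]\approx0$. The compression $\Pi R\Pi$ approximately commutes with $B_3,\dots,B_6$. The relation with $B_5$ makes it approximately block diagonal on $\C^N\oplus\C^N$. By \eqref{eqn_expander}, the relations with $B_3$ and $B_4$ make each block approximately scalar. The relation with $B_6$ allows us to take the same scalar for both blocks. After subtracting this scalar from $R$, we have $\Pi R\approx0$.

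For $r=1,2$ we have $B_r^*B_r=I-\Pi$, and therefore $B_r^*RB_r\approx(I-\Pi)R\approx R$. On the other hand, $B_1$ and $B_2$ are partial isometries with orthogonal ranges, so
$$\|B_1^*RB_1\|_2^2+\|B_2^*RB_2\|_2^2\leq\|R\|_2^2.$$
Hence $\sqrt2\|R\|_2\leq\|R\|_2+O(\beta)$, which gives $R\approx0$.
\end{proof}

\section{Quantisations of the counterexample}\label{sec_quantise}

By \eqref{eqn_pair}, for $\lambda\neq0$ we have
\begin{equation}\label{eqn_congruence}
M^{1/2}\big(\lambda^{-1}L(X,Y)-I\big)M^{1/2}=D-M,\qquad D=\lambda^{-1}(X\otimes C+Y\otimes I_8).
\end{equation}
Here and below we suppress identity tensor factors. The quantisation enters only through $D$, which does not act on $\mathcal T$.

Let $\mathcal E$ be a Hilbert space and $D$ any bounded self-adjoint operator on $\mathcal E\otimes\C^8$. Put $\Lambda_s=D-M_s$, acting on $\mathcal E\otimes\C^8\otimes\mathcal T$. Call a vector \emph{low} if its top-level component is zero. On low vectors, $\Lambda_s$ does not depend on $s$. The next lemma says that a lower bound on these vectors lets us switch the expander off without meeting a kernel.

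\begin{lemma}[Uncoupling lemma]\label{lemma_key}
Suppose that $\varepsilon>6/m$ and that $\|\Lambda_0\xi\|\geq\varepsilon\|\xi\|$ for all low $\xi$. Then $\Lambda_s$ is injective for every $s\in[0,1]$.
\end{lemma}

\begin{proof}
Step 1: the lower levels force $D$ away from $5$. We claim that
\begin{equation}\label{eqn_away}
\|(D-5)\eta\|\geq2\|\eta\|\qquad\text{for all }\eta.
\end{equation}
On $\ell^2=\ell^2(\{1,2,\dots\})$ take the Cuntz isometries $S_1e_j=e_{2j-1}$ and $S_2e_j=e_{2j}$. For a word $w=w_1\cdots w_j$ put $S_w=S_{w_1}\cdots S_{w_j}$. Then $S_r^*S_{r'}=\delta_{rr'}I$, and $\sum_{|w|=j}S_wS_w^*=I$ for each $j$. Let $W_\infty=W(S_1,S_2,0,0,0,0)$. We embed this operator approximately in each tree, by a device familiar from finite-dimensional approximations of the Cuntz algebras (see for example \cite{wz}).

Let $\phi(j)$ be proportional to $\sin(\pi j/m)$ for $0\leq j\leq m$, and zero for other integers $j$, with $\sum_j\phi(j)^2=1$. Then
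$$\sum_j(\phi(j)-\phi(j-1))^2=4\sin^2\frac{\pi}{2m}\leq\frac{\pi^2}{m^2}.$$
Given $t\in[2,8]$, choose $p$ with $|t-t_p|\leq3/m$. Define maps $\ell^2\to\mathcal T\otimes\ell^2$ by
$$V_j\eta=\sum_{|w|=j}(e_w\otimes e_p\otimes e_1)\otimes S_w^*\eta,\qquad V=\sum_{j=0}^m\phi(j)V_j.$$
The $V_j$ are isometries with orthogonal ranges, so $V$ is an isometry. For $r=1,2$ and $0\leq j\leq m$ we have $B_rV_j=V_{j+1}S_r$ and $B_r^*V_{j+1}=V_jS_r^*$. Consequently
$$\|B_rV-VS_r\|\leq\pi/m,\qquad\|B_r^*V-VS_r^*\|\leq\pi/m.$$
Also $FV=t_pV$. Exactly four terms of $M_0$ involve $B_1$, $B_2$ or their adjoints, so
$$\|M_0V-V(t+W_\infty)\|\leq\frac3m+\frac{4\pi}{6m}\leq\frac6m.$$
The hypothesis remains true after tensoring with $\ell^2$, and the range of $V$ consists of low vectors. Since $DV=VD$, it follows that
$$\|(D-W_\infty-t)\eta\|\geq(\varepsilon-6/m)\|\eta\|\qquad\text{for all }\eta\in\mathcal E\otimes\C^8\otimes\ell^2.$$
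Thus the self-adjoint operator $D-W_\infty$ has no spectrum in $[2,8]$, and so $D-W_\infty-5$ is bounded below by $3$. As $\|W_\infty\|\leq1$, this proves \eqref{eqn_away}.

Step 2: the upper levels shield the expander. Let $\chi$ multiply level $j$ by $\max(0,(j-m)/m)$. It commutes with $D$, $F$ and $B_3,\dots,B_6$, and $\|[B_r,\chi]\|\leq1/m$ for $r=1,2$. Hence $\|[\Lambda_s,\chi]\|\leq1/m$.

Suppose that $\Lambda_s\xi=0$. Then
$$\|\Lambda_s(I-\chi)\xi\|=\|\Lambda_s\chi\xi\|\leq\|\xi\|/m.$$
The vector $\chi\xi$ is supported on levels where $F=5$. By \eqref{eqn_away} and $\|M_s-F\|\leq1$, we get $\|\chi\xi\|\leq\|\Lambda_s\chi\xi\|$. The vector $(I-\chi)\xi$ is low, so $\varepsilon\|(I-\chi)\xi\|\leq\|\Lambda_s(I-\chi)\xi\|$. Therefore
$$\|\xi\|\leq\Big(\frac1m+\frac1{\varepsilon m}\Big)\|\xi\|\leq\Big(\frac14+\frac16\Big)\|\xi\|,$$
and $\xi=0$.
\end{proof}

Recall that $M_0$ acts trivially on the last factor, so that $\Lambda_0=\Lambda'\otimes I_2$ for some self-adjoint $\Lambda'$.

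\begin{proof}[Proof of Theorem \ref{thm_main}, part 3]
Suppose that the inequality fails for some $j$. Then there is $\lambda\neq0$ between $\lambda_{2j}$ and $\lambda_{2j-1}$ whose distance from both exceeds $6|\lambda|/m$. Indeed, we may take the midpoint, moved slightly if it is zero.

Define $D$ by \eqref{eqn_congruence}. Since $M\succcurlyeq I$, the matrix $\Lambda_1$ is bounded below by a constant greater than $6/m$. By Lemma \ref{lemma_key}, the hermitian matrices $\Lambda_s$ are all invertible, and so they all have the same inertia. The numbers of positive and of negative eigenvalues of $\Lambda_0=\Lambda'\otimes I_2$ are both even. By \eqref{eqn_congruence} and Sylvester's law of inertia, one of the corresponding numbers for $\Lambda_1$ is $2j-1$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_main}, part 4]
Suppose that an operator quantisation has gap $\gamma>6/m$, and use \eqref{eqn_congruence} with $\lambda=-1$. The kernel of $\Lambda_1$ is spanned by one vector $\xi_0\neq0$. By Lemma \ref{lemma_basic}(b), $\Lambda_1$ is bounded below by $\gamma$ on $\xi_0^\perp$.

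Let $\zeta\in\mathcal E\otimes\C^8\otimes\mathcal F\otimes\C^{m+1}$ have zero top-level component. There is a unit vector $z\in\C^2$ with $\zeta\otimes z\perp\xi_0$, and then
$$\|\Lambda'\zeta\|=\|\Lambda_1(\zeta\otimes z)\|\geq\gamma\|\zeta\|.$$
Hence $\Lambda_0=\Lambda'\otimes I_2$ is bounded below by $\gamma$ on all low vectors. Lemma \ref{lemma_key} now says that $\Lambda_1$ is injective, which is again a contradiction.
\end{proof}

\section{Quantisation of definite pairs by operators}\label{sec_definite}

We now prove Theorem \ref{thm_log}. All constants in this section may depend on $\kappa$ and $\delta$. Given the pair $H,K$, put $M=K^{-1}$ and $C=K^{-1/2}HK^{-1/2}$. For a small constant $z\in(0,1)$, define
$$A_0=zM,\qquad A_1=M,\qquad A_2=M+C,\qquad U_r=(A_r-i)(A_r+i)^{-1}.$$
The coefficient of $M$ is positive in each $A_r$. This is what will eventually produce the identity term of $I+L(X,Y)$, and it is why we may use the unitaries $U_r$ but not their inverses.

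\begin{lemma}\label{lemma_mixing}
There are constants $z\in(0,1)$ and $\rho\in(0,1)$ such that $\Psi(T)=\frac13\sum_rU_rTU_r^*$ satisfies $\|\Psi(T)\|_2\leq\rho\|T\|_2$ for all traceless $T$.
\end{lemma}

\begin{proof}
Let $T$ be traceless with $\|T\|_2=1$, and put $T_r=U_rTU_r^*$. The matrices $A_1$ and $A_2$ have norm at most $2/\delta$, so they are Lipschitz functions of $U_1$ and $U_2$, with constants depending only on $\delta$. Moreover $K=M^{-1}$ and $H=M^{-1/2}CM^{-1/2}$, with $M\succcurlyeq I$. Lemma \ref{lemma_basic}(a), the Leibniz rule and $\kappa(H,K)\geq\kappa$ therefore give a constant $c_1\in(0,1]$ with $\max_{r=1,2}\|T_r-T\|_2\geq2c_1$.

Choose $z$ so small that $\|U_0+I\|\leq2z/\delta\leq c_1/2$. Then $\|T_0-T\|_2\leq c_1$, and
$$\|\Psi(T)\|_2^2=1-\frac19\sum_{r<r'}\|T_r-T_{r'}\|_2^2\leq1-\frac{c_1^2}9.\qedhere$$
\end{proof}

\begin{defn}[Circuit]
A \emph{query} over a Hilbert space $\mathcal E$ is a unitary $\sum_{r=0}^2P_r\otimes U_r$ on $\mathcal E\otimes\C^d$, where the $P_r$ are orthogonal projections with sum $I$. A \emph{circuit} of length $\tau$ over $\mathcal E$ is a product $\Gamma_\tau Q_\tau\cdots\Gamma_1Q_1$, where the $Q_t$ are queries and the $\Gamma_t$ are unitaries acting on $\mathcal E$ alone.
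\end{defn}

A countable direct sum of circuits of length $\tau$ is again a circuit of length $\tau$. The next lemma rests on a principle from quantum information theory: when a channel erases its input, the input can be recovered from the environment \cite{nohiding}.

\begin{lemma}\label{lemma_circuit}
There is $k=O(\log d)$ with the following property. For every finite-dimensional $\mathcal E$ and every unitary $V$ on $\mathcal E\otimes\C^d$, there are a finite-dimensional $\mathcal E'$, a unitary $V'$ on $\mathcal E'\otimes\C^d$, and a circuit of length $2k$ over $\mathcal E\oplus\mathcal E'$ within $1/100$ of $V\oplus V'$ in norm.
\end{lemma}

\begin{proof}
Take the least $k$ with $\eta:=d^3\rho^k\leq1/800$. Let $\mathcal A=(\C^3)^{\otimes k}$, with basis $e_w$ for $w\in\{0,1,2\}^k$, and put
$$U_w=U_{w_k}\cdots U_{w_1},\qquad\Sigma=\sum_we_we_w^*\otimes U_w,\qquad u=3^{-k/2}\sum_we_w.$$
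Then $\Sigma$ is a product of $k$ queries. Define $f_{jl}=(d/3^k)^{1/2}\sum_w(U_w)_{jl}e_w$ and $f'_{jl}=\overline{f_{lj}}$, so that
\begin{equation}\label{eqn_extract}
\Sigma(u\otimes e_l)=d^{-1/2}\sum_jf_{jl}\otimes e_j,\qquad
\Sigma^*(u\otimes e_l)=d^{-1/2}\sum_jf'_{jl}\otimes e_j.
\end{equation}
We have $\langle f_{jl},f_{j'l'}\rangle=d\,\Psi^k(e_le_{l'}^*)_{jj'}$. By Lemma \ref{lemma_mixing}, this differs from $\delta_{jj'}\delta_{ll'}$ by at most $d\rho^k$. The Gram matrices of $(f_{jl})$ and $(f'_{jl})$ are therefore within $\eta$ of $I$ in norm. Polar decomposition gives orthonormal families $(g_{jl})$ and $(g'_{jl})$ which, viewed as matrices with $d^2$ columns, are within $\eta$ of these families. Substituting them changes each of the two maps in \eqref{eqn_extract} by at most $\eta$ in norm.

Write $V=\sum_{l,l'}V_{l'l}\otimes e_{l'}e_l^*$. As $V$ is unitary, the rule
$$\Theta(x\otimes g_{jl})=\sum_{l'}V_{l'l}x\otimes g'_{jl'}$$
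is isometric, and it extends to a unitary $\Theta$ on $\mathcal E\otimes\mathcal A$. Identify $\mathcal E$ with $\mathcal E\otimes u$, and let $\mathcal E'=\mathcal E\otimes u^\perp$. By \eqref{eqn_extract},
$$\|\Theta\Sigma\psi-\Sigma^*V\psi\|\leq2\eta\|\psi\|\qquad(\psi\in\mathcal E\otimes\C^d).$$
So on $\mathcal E\otimes\C^d$ the circuit $\Sigma\Theta\Sigma$ is within $2\eta$ of $V$, and by unitarity its adjoint is within $2\eta$ of $V^*$. Its off-diagonal blocks thus have norm at most $2\eta$, and its second diagonal block is within $4\eta^2$ of a unitary $V'$. The distance from $V\oplus V'$ is at most $8\eta$.
\end{proof}

We have no control over $V'$. We cancel it by applying the lemma again, and continue indefinitely. This is an Eilenberg swindle, and it is the only point at which infinite dimension is needed.

\begin{lemma}\label{lemma_swindle}
Some circuit of length $4k$ has a simple eigenvalue at distance at least $3/2$ from the rest of its spectrum.
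\end{lemma}

\begin{proof}
Let $\mathcal E_0=\C$, and let $\Omega_{-1}=U_0^{2k}$, a circuit over $\mathcal E_0$. Put $R=\diag(1,-1,\dots,-1)$ and $V_0=R\Omega_{-1}^*$. Given a unitary $V_j$ on $\mathcal E_j\otimes\C^d$, Lemma \ref{lemma_circuit} supplies a circuit $\Omega_j$ over $\mathcal E_j\oplus\mathcal E_{j+1}$ within $1/100$ of some $V_j\oplus V'_j$. Set $V_{j+1}=-(V'_j)^*$. Then
$$\Omega=(\Omega_0\oplus\Omega_2\oplus\cdots)(\Omega_{-1}\oplus\Omega_1\oplus\Omega_3\oplus\cdots)$$
is a circuit of length $4k$ over $\bigoplus_{j\geq0}\mathcal E_j$. It lies within $1/50$ of
$$V_0\Omega_{-1}\oplus V'_0V_1\oplus V_2V'_1\oplus\cdots=R\oplus(-I)\oplus(-I)\oplus\cdots.$$
The spectrum of $\Omega$ is therefore within $1/50$ of $\{1,-1\}$. By continuity of Riesz projections, the part near $1$ is a single simple eigenvalue.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_log}]
Write this circuit as $\Omega=\Gamma_\tau Q_\tau\cdots\Gamma_1Q_1$ over $\mathcal E$, where $\tau=4k$, and let $\zeta$ be its isolated eigenvalue. We add a clock, in the manner of Feynman \cite{feynman}. Over $\C^\tau\otimes\mathcal E$ put
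$$Q=\bigoplus_{t=1}^\tau Q_t,\qquad\Gamma=\sum_{t=1}^\tau e_{t+1}e_t^*\otimes\Gamma_t,\qquad e_{\tau+1}=e_1.$$
The unitary $\Gamma Q$ is a weighted cyclic shift, and $(\Gamma Q)^\tau$ is unitarily equivalent to $I_\tau\otimes\Omega$. The eigenvectors of $\Gamma Q$ for $\mu$ correspond bijectively to those of $\Omega$ for $\mu^\tau$. Any $\tau$th root $\mu$ of $\zeta$ is therefore a simple eigenvalue. The other $\tau$th roots are at distance at least $4/\tau$ from it. Every remaining spectral point $\nu$ satisfies $\tau|\nu-\mu|\geq|\nu^\tau-\zeta|\geq3/2$.

Replace $\Gamma$ by a sufficiently close unitary with finite spectrum, and then multiply it by a phase. We may thus assume that $1$ is a simple eigenvalue of $\Gamma Q$, at distance at least $1/\tau$ from the rest of the spectrum.

As $Q$ is a query, say with projections $P_r$, we have $Q=(A-i)(A+i)^{-1}$, where
$$A=Z\otimes M+P_2\otimes C,\qquad Z=zP_0+P_1+P_2.$$
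For every vector $\xi$,
\begin{equation}\label{eqn_cayley}
(\Gamma Q-I)(A+i)\xi=(\Gamma-I)A\xi-i(\Gamma+I)\xi.
\end{equation}
Let $\mathcal G\subseteq\C^\tau\otimes\mathcal E$ be the range of $\Gamma-I$, and let $Z'$ and $X'$ be the compressions of $Z$ and $P_2$ to $\mathcal G$. Since $\Gamma$ has finite spectrum, $\mathcal G$ is closed and $Y'=-i(\Gamma+I)(\Gamma-I)^{-1}$ is bounded and self-adjoint on it. For $\xi\in\mathcal G\otimes\C^d$, the right side of \eqref{eqn_cayley} equals $(\Gamma-I)\Lambda\xi$, where
$$\Lambda=Z'\otimes M+X'\otimes C+Y'\otimes I.$$
If \eqref{eqn_cayley} vanishes, then projecting onto $\mathcal G^\perp\otimes\C^d$ shows that $\xi\in\mathcal G\otimes\C^d$. So $A+i$ maps $\ker\Lambda$ onto $\ker(\Gamma Q-I)$, and $\ker\Lambda$ is one-dimensional. As $A+i$ is bounded below by $1$ and $\|\Gamma-I\|\leq2$, equation \eqref{eqn_cayley} also gives
$$\|\Lambda\xi\|\geq\frac1{2\tau}\dist(\xi,\ker\Lambda).$$

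Finally, $zI\preccurlyeq Z'\preccurlyeq I$, so $S=(Z')^{-1/2}\otimes K^{1/2}$ is bounded and $S\succcurlyeq\sqrt\delta\,I$. We have $S\Lambda S=I+L(X,Y)$ with
$$X=(Z')^{-1/2}X'(Z')^{-1/2},\qquad Y=(Z')^{-1/2}Y'(Z')^{-1/2}.$$
By Lemma \ref{lemma_basic}(b) this operator quantisation has gap $\delta/(2\tau)$, and $\tau=O(\log d)$.
\end{proof}

\section{Quantisation of arbitrary pairs at size $d$}\label{sec_general}

Let $H$ and $K$ be as in Theorem \ref{thm_poly}. The matrix $L(\overline H,\overline K)$ represents the map
$$\Phi(T)=HTH+KTK$$
on $M_d(\C)$. This map preserves positivity and adjoints, satisfies $\Phi(I)\preccurlyeq2I$, and has its eigenvalues in $[-2,2]$. That its largest eigenvalue is simple is a case of the Perron--Frobenius theorem of Evans and H\o egh-Krohn \cite{ehk}. To estimate the gap we prove a Harnack inequality.

\begin{lemma}\label{lemma_harnack}
There is $b>0$, depending only on $\kappa$, such that $R\succcurlyeq0$ and $\Phi(R)\preccurlyeq3R$ imply $R\succcurlyeq d^{-b}\|R\|I$.
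\end{lemma}

\begin{proof}
Let $t_1\geq\dots\geq t_d$ be the eigenvalues of $R$, and let $P_r$ project onto the first $r$ vectors of a corresponding orthonormal eigenbasis. Fix $1\leq r<d$ and put $h=\min(r,d-r)$. The definition of $\kappa(H,K)$, applied to $P_r-(r/d)I$, gives
$$\Tr\big((I-P_r)\Phi(P_r)\big)=\tfrac12\big(\|[H,P_r]\|_2^2+\|[K,P_r]\|_2^2\big)\geq\frac{\kappa^2r(d-r)}{2d}\geq\frac{\kappa^2h}4.$$
Let $s=r+\lfloor\kappa^2h/16\rfloor$, so that $s<d$. Since $\Phi(P_r)\preccurlyeq2I$, the compression of $\Phi(P_r)$ by $I-P_s$ has trace at least $\kappa^2h/8$. Its rank is at most $\min(2r,d-s)\leq2h$, so its norm is at least $\kappa^2/16$. Compressing $3R\succcurlyeq\Phi(R)\succcurlyeq t_r\Phi(P_r)$ in the same way, we find
$$t_{s+1}\geq\frac{\kappa^2}{48}\,t_r.$$
The step from $r$ to $s+1$ is longer than $\kappa^2\min(r,d-r)/16$. Starting from $r=1$, we therefore reach $d$ in $O(\kappa^{-2}\log d)$ steps, and the lemma follows.
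\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_poly}]
The map $\Phi$ has an orthonormal eigenbasis of hermitian matrices. Let $\lambda\geq\mu$ be its two largest eigenvalues, counted with multiplicity. We have $\lambda>0$, because $\Tr\Phi(I)>0$.

For hermitian $T$ with positive and negative parts $T_\pm$, replacing $T$ by $|T|$ increases $\Tr(T\Phi(T))$ by $4\Tr(T_+\Phi(T_-))\geq0$. So $\lambda$ has an eigenvector $T\succcurlyeq0$ with $\|T\|_2=1$, and Lemma \ref{lemma_harnack} shows that $T$ is positive definite. Let $S$ be a hermitian eigenvector for $\mu$ orthogonal to $T$. Then $S$ is indefinite, so for some $s>0$ the matrix $R=T-sS$ is positive semi-definite and singular. By orthogonality $\|R\|_2\geq1$, and hence $\|R\|\geq d^{-1/2}$.

Put $\beta=\lambda-\mu$. Then $\Phi(R)=\mu R+\beta T$, and so
$$\Phi(R+\beta I)\preccurlyeq2R+3\beta I\preccurlyeq3(R+\beta I).$$
The least eigenvalue of $R+\beta I$ is $\beta$, so Lemma \ref{lemma_harnack} gives $\beta\geq d^{-b-1/2}$. The quantisation $-\lambda^{-1}(\overline H,\overline K)$ has gap $\beta/\lambda\geq d^{-b-3/2}$.
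\end{proof}

\section{Final remarks on the gap}\label{sec_final}

Lemma \ref{lemma_key} uses the fact that the constant term of $I+L(X,Y)$ is the identity, so that changing the weight of a tree simply translates a spectrum. If the constant term may be quantised by an indefinite matrix, the obstruction disappears. The following is a hermitian version of the commutator pencil in \cite[Lemma 3.3]{dkmv}.

\begin{prop}
Let $H,K$ be hermitian contractions of order $d\geq2$ with $\kappa(H,K)\geq\kappa$, where $0<\kappa\leq1$. There are hermitian $X,Y,Z$ of size $3d$ and norm at most $3$ such that $Z\otimes I+L(X,Y)$ has a one-dimensional kernel and no non-zero eigenvalue in $(-\kappa^2/2,\kappa^2/2)$.
\end{prop}

\begin{proof}
Let $\partial_H=I\otimes H-\overline H\otimes I$, which represents $T\mapsto[H,T]$, and define $\partial_K$ likewise. The matrix
$$\begin{pmatrix}0&\partial_H&\partial_K\\ \partial_H&I&0\\ \partial_K&0&I\end{pmatrix}$$
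has the required form. Apart from copies of $1$, its eigenvalues are $\frac12(1\pm\sqrt{1+4\sigma^2})$, where $\sigma$ runs over the singular values of the block column with entries $\partial_H$ and $\partial_K$. One of these singular values is $0$, and all the others are at least $\kappa$.
\end{proof}

Two questions remain. For uniformly irreducible pairs, Theorems \ref{thm_main} and \ref{thm_poly} place the gap that finite matrices can guarantee between an inverse power of $d$ and $O(1/\log d)$, and we have not determined its order. Theorem \ref{thm_log} shows that a smaller upper bound for uniformly definite pairs would have to use the finite size of $X$ and $Y$ in an essential way. Secondly, we do not know whether Theorem \ref{thm_log} holds without the assumption that $K$ is definite.

\end{document}
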